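\documentclass{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\g}{\bm g}
\newcommand{\gb}{\bar{\bm g}}
\newcommand{\e}{\bm e}
\newcommand{\x}{\bm x}
\newcommand{\z}{\bm z}
\newcommand{\V}{\bm V}
\newcommand{\m}{\bm\mu}
\newcommand{\X}{\mathcal X}
\newcommand{\Lo}{\mathcal L}
\newcommand{\Bo}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm e}

\title{Visual Pursuit Control under Unknown Switching:\\ Order-Optimal Error Bounds for Analytic Motion Profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
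This paper studies the visual pursuit of a rigid body that switches between motion profiles learned by Gaussian Processes. The bound of Omainska, Yamauchi and Fujita in terms of the error $\Delta$ of the active model requires known switching and grows linearly in $\Delta$. First, for exact measurements, we tighten this bound and extend it to arbitrary unknown switching. We then consider analytic profiles and sampled pose measurements with a small noise level $\eps$. We propose a controller that knows neither the switching nor $\Delta$. Once a fixed time has passed since the last switch, its error is, with high probability, at most a constant times
\[
\eps\sqrt{1+\ell\log\bigl(1+(\Delta/\eps)^{2/3}/\ell\bigr)},\qquad \ell=\log(1/\eps).
\]
The profiles need not be distinguishable. Next, for Gaussian noise, fast sampling and $\eps\le\Delta\le1$, we prove that no controller using the same models does better by more than a constant factor over analytic profiles, even if it knows the switching. Finally, an example shows that the bound is optimal up to a factor $\log\ell$ for profiles in the reproducing kernel Hilbert space of the squared exponential kernel. The constants depend on the trained models and are not explicit.
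\end{abstract}

\section{Introduction}
Camera-equipped robots are used to follow moving objects in surveillance and wildlife observation. A learned model of the target motion supplies a feedforward input, which reduces the feedback gain that is needed and with it the effect of image noise. A target that changes its behavior requires several models, and the robot is not told which one applies.

Our scenario is that of \citet{O22}, which combines the Visual Motion Observer \citep{H15} with one Gaussian Process (GP) model per motion profile. Their main result, Theorem~2, assumes that the switching is known and that the rotation errors stay below $\pi/2$. It shows that a storage function of the control and estimation errors $\e_c,\e_e$ decreases outside the set
\begin{equation}\label{eq:old}
\lambda_K\|\e_c\|^2+(\lambda_K-L_p)\|\e_e\|^2\le(\Delta+2\pi L_\theta)\|\e_e\| .
\end{equation}
Here $\Delta$ bounds the error of the active model, $L_p,L_\theta$ are Lipschitz constants of its profile, and $\lambda_K>L_p$ measures the gain. For unknown switching, their Theorem~1 uses instead the largest mismatch between any profile and any model. This does not vanish even for perfect models.

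The case of a single profile is treated by \citet{O21} and, for drone networks, by \citet{S22}. \citet{O23a} introduce a kernel on $SE(3)$ and guarantee stability without restricting the rotations to a plane. \citet{O23b} combine a rigid body GP with a switching estimator and prove stability. For measured target states, \citet{N26} select among learned predictors and bound the expected regret by the learning error and the frequency of switching. We are not aware of earlier work that determines the best achievable pursuit error as a function of the model error.

This paper determines that error up to constants. Its contributions are:
\begin{enumerate}[(i),nosep]
\item for exact measurements, a weighting of the models that yields \eqref{eq:old} without $L_p$ and $L_\theta$, up to an arbitrarily small tolerance, under arbitrary unknown switching (Theorem~\ref{thm:exact});
\item for analytic profiles and small measurement noise, a bound under unknown switching that grows only logarithmically with the error of the active model (Theorem~\ref{thm:main}, the main result);
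\item for Gaussian noise and fast sampling, a matching lower bound over analytic profiles, valid even for known switching (Theorem~\ref{thm:lower});
\item an example in which the lower bound persists, up to a doubly logarithmic factor, for the squared exponential kernel (Corollary~\ref{cor:se}).
\end{enumerate}

Several tools are borrowed. The weighting in (i) smooths the min-projection strategy of \citet{PL01}. In (ii) a parametric fit is corrected nonparametrically, as in \citet{G98}, and the window is chosen in the manner of \citet{L90} and \citet{GN97}. That analytic functions can be estimated at nearly parametric rates and extrapolated by least squares is well known \citep{LL98,DT19}. The use of a Noetherian ring to obtain uniform inequalities for an analytic family follows \citet{RY97}. What is new is the rate in (ii), its attainment without knowledge of the switching, and the matching lower bound.

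Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} recalls the visual pursuit system. Section~\ref{sec:law} presents the control laws, which are analyzed in Section~\ref{sec:stab}. Section~\ref{sec:ex} gives the example and Section~\ref{sec:concl} concludes.

\subsection*{Notation}
$\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|F\|_q=\max_{|\tau|\le q}\|F(\tau)\|$ over complex $\tau$. The operator $\wedge$ maps vectors to $so(3)$ or $se(3)$, with inverse $\vee$. Positive constants $c,C$ may change from line to line. They never depend on the time, the switching signal, the model error or the noise parameters.

\section{Problem Formulation}\label{sec:problem}
\subsection{Rigid Body Motion}
A pose $\g\in SE(3)$ is a homogeneous matrix with position $\bm p$, rotation $\bm R$ and rotation angle $\theta$. We identify it with the vector of the twelve entries of $(\bm p,\bm R)$. The world poses of target and camera satisfy
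\[
\dot\g_{wo}=\g_{wo}\hat\V_{wo},\qquad \dot\g_{wc}=\g_{wc}\hat\V_{wc},
\]
with body velocities $\V_{wo},\V_{wc}\in\mathbb R^6$. We write $\x=\g_{wo}$. The robot knows $\g_{wc}$, commands $\V_{wc}$, and should keep $\g_{co}=\g_{wc}^{-1}\g_{wo}$ near a fixed pose $\g_d$. The \emph{pursuit error} is
\[
d(t)=\|\g_{wc}(t)\g_d-\x(t)\| .
\]

\subsection{Switched Target Motion Profiles}
The target velocity is $\V_{wo}(t)=\V_{s(t)}(\x(t))$. The profiles $\V_\psi$, $\psi\in\Psi=\{1,\dots,\bar M\}$, $\bar M\ge2$, are unknown. So is the switching signal $s:[0,\infty)\to\Psi$, which may be any measurable function.

\begin{assumption}\label{as:X}
Over the time interval considered, the target stays in a known compact set $\X\subset SE(3)$, on which the profiles are bounded and Borel measurable.
\end{assumption}

No dwell time is imposed. Our bounds depend instead on the time since the last switch, truncated at one:
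\[
a(t)=\sup\{a\in[0,\min(t,1)] : s\text{ is constant on }(t-a,t)\}.
\]

\section{Preliminaries: Visual Pursuit System}\label{sec:prelim}
\subsection{Visual Pursuit Control}
The Visual Motion Observer is $\dot{\gb}_{co}=-\hat\V_{wc}\gb_{co}-\gb_{co}\hat{\bm u}_e$. The estimate $\gb_{wo}=\g_{wc}\gb_{co}$ then obeys $\dot{\gb}_{wo}=-\gb_{wo}\hat{\bm u}_e$. With $\hat{\bm u}_c=-\g_d^{-1}\hat\V_{wc}\g_d$, the errors $\g_{ce}=\g_d^{-1}\gb_{co}$ and $\g_{ee}=\gb_{co}^{-1}\g_{co}$ satisfy
\begin{equation}\label{eq:err}
\dot\g_{ce}=\hat{\bm u}_c\g_{ce}-\g_{ce}\hat{\bm u}_e,\qquad
\dot\g_{ee}=\hat{\bm u}_e\g_{ee}+\g_{ee}\hat\V_{wo}.
\end{equation}
For $j\in\{c,e\}$ let $\e_j=\bigl(\bm p_{je},\frac12(\bm R_{je}-\bm R_{je}^\top)^\vee\bigr)$ and $\bm A_j=\operatorname{diag}(\bm R_{je},\bm R_{je})$. Stack $\e=(\e_c,\e_e)$ and $\bm u=(\bm u_c,\bm u_e)$, and define the output $\bm\nu=\bm N\e=(\e_c,\e_e-\bm A_c^\top\e_c)$. The storage function and its derivative along \eqref{eq:err} are \citep{H15}
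\begin{equation}\label{eq:S}
S=\sum_{j\in\{c,e\}}\bigl(\tfrac12\|\bm p_{je}\|^2+1-\cos\theta_{je}\bigr),\qquad
\dot S=\bm\nu^\top\bm u+\e_e^\top\bm A_e\V_{wo}.
\end{equation}
We have $\|\e_j\|^2=\|\bm p_{je}\|^2+\sin^2\theta_{je}$ and $d=\|\bm I_4-\g_{ce}\g_{ee}\|$. If both error angles are at most $\pi/2$ in modulus, it follows that
\begin{equation}\label{eq:equiv}
\tfrac12\|\e\|^2\le S\le\|\e\|^2,\qquad d\le3\|\e\|.
\end{equation}
If $\g_{ce}=\bm I_4$, then $\|\e\|\le d$ for every angle.

\subsection{Visual Measurements}
The camera records the image coordinates $\bm f(\g_{co})$ of feature points. The estimation error is reconstructed as $\bm J^\dagger\bm f_e$, where $\bm f_e=\bm f(\g_{co})-\bm f(\gb_{co})$ and $\bm J$ is the image Jacobian. We use two models of this step.

\emph{Exact measurements.} As in \citet{O22}, $\e_e$ is available whenever $|\theta_{ee}|<\pi/2$. It then determines $\g_{ee}$ and hence $\x=\gb_{wo}\g_{ee}$.

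\emph{Noisy frames.} At the times $jh$, $j=0,1,\dots$, the robot obtains
\begin{equation}\label{eq:frames}
\bm Y_j=\x(jh)+\bm\xi_j+\bm\zeta_j\in\mathbb R^{12}.
\end{equation}
The noise is conditionally sub-Gaussian: $\mathsf E[\exp(\bm v^\top\bm\xi_j)\mid\text{past}]\le\exp(\sigma^2\|\bm v\|^2/2)$ for all $\bm v$. For $h<1$ and a failure probability $0<\delta<1$ with $\delta\le1/\log(1/h)$, the \emph{noise level} is
\begin{equation}\label{eq:eps}
\eps=\max\bigl\{\sigma\sqrt{h\log(1/\delta)},\ h^{3/2}\bigr\},\qquad \ell=\log(1/\eps).
\end{equation}
The term $\bm\zeta_j$ is arbitrary subject to $\|\bm\zeta_j\|\le\eps$. Corollary~\ref{cor:pixel} uses it to cover the linearization error of $\bm J^\dagger\bm f_e$.

\section{Online Switching Control Law}\label{sec:law}
\subsection{Gaussian Process Model}
Each profile is learned offline from values at fixed inputs with independent $\mathcal N(\bm0,\sigma_\psi^2\bm I_6)$ noise. GP regression \citep{RW06} with kernel $\mathsf k_\psi$ and Gram matrix $\mathbf K_\psi$ gives a mean $\m_\psi$ and a standard deviation $\varsigma_\psi$. The means are regarded as fixed, bounded and Borel on $\X$. Our theorems use the actual model errors $\Delta_\psi(\x)=\|\V_\psi(\x)-\m_\psi(\x)\|$, so any confidence band can be substituted into them. One such band follows from \citet[Theorem~3.11]{A12} and a union bound.

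\begin{lemma}\label{lem:gp}
Let every component of every $\V_\psi$ have norm at most $B_0$ in the reproducing kernel Hilbert space (RKHS) of $\mathsf k_\psi$. With probability at least $1-\delta_0$ over the training data, for all $\psi$ and $\x$,
\[
\Delta_\psi(\x)\le\sqrt6\Bigl(B_0+\sqrt{\log\det(\bm I+\sigma_\psi^{-2}\mathbf K_\psi)+2\log(6\bar M/\delta_0)}\Bigr)\varsigma_\psi(\x).
\]
\end{lemma}

For noisy frames we need the following regularity.

\begin{assumption}\label{as:hol}
For known $\rho,B>0$, all $\V_\psi$ and $\m_\psi$ are holomorphic and bounded in norm by $B$ on $\X_\rho=\{\z\in\mathbb C^{12}:\operatorname{dist}(\z,\X)<\rho\}$, and real at real points.
\end{assumption}

\begin{remark}\label{rem:se}
A function $F$ in the RKHS of the squared exponential (SE) kernel $\sigma_f^2\exp(-\frac12(\x-\x')^\top\bm\Lambda(\x-\x'))$ is entire. By the reproducing property, $|F(\x+\mathrm i\bm y)|\le\sigma_f\|F\|_{\mathsf k}\exp(\bm y^\top\bm\Lambda\bm y)$. Bounded RKHS norms thus imply Assumption~\ref{as:hol} when the input is $(\bm p,\bm R)$. The same holds for the axis-angle input of \citet{O22} if $\X$ contains no rotation by $\pi$, because the matrix logarithm is then holomorphic near $\X$.
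\end{remark}

Let $\Phi_\psi(\tau,\z)$ and $\phi_\psi(\tau,\z)$ solve $\dot\g=\g\hat\V_\psi(\g)$ and $\dot\g=\g\hat\m_\psi(\g)$ with initial value $\z\in\X$. By Cauchy's existence theorem there is $r_0\in(0,1]$, depending only on $\X,\rho,B$, such that both are holomorphic for $|\tau|\le r_0$ and stay within $\rho/2$ of $\z$. On that ball the vector fields are uniformly bounded and Lipschitz.

\subsection{Control Law for Exact Measurements}
Choose a symmetric gain $\bm K\succ0$ and a continuous nonincreasing tolerance $\eta(t)>0$. We keep the feedback of \citet{O22} and weight the models by their effect on $\dot S$:
\begin{equation}\label{eq:law}
\bm u=-\bm K\bm\nu-\begin{bmatrix}\bm A_c\\ \bm I_6\end{bmatrix}\bm A_e\sum_{\psi}\pi_\psi\m_\psi(\x),\qquad
\pi_\psi=\frac{\bar M^{v_\psi/\eta}}{\sum_{\psi'}\bar M^{v_{\psi'}/\eta}},\qquad
v_\psi=\e_e^\top\bm A_e\m_\psi(\x).
\end{equation}

\subsection{Switching Estimation from Noisy Frames}
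For small $\eta$, the law \eqref{eq:law} is very sensitive to $\e_e$. Under noise we therefore average over windows of past frames. The input is updated at the multiples $T$ of
\[
H=h\lfloor\eps^{2/3}/h\rfloor\in[\tfrac12\eps^{2/3},\eps^{2/3}].
\]
Measured from $T$, a window of length $w$ contains the frame times $-ih$, $0\le i<\lfloor w/h\rfloor$. We regard the measurements as a function $\bm Y$ of these times. For any such function $F$, let
\[
|F|_w=\max_{1\le j\le\lfloor w/h\rfloor}\frac hw\Bigl\|\sum_{i<j}F(-ih)\Bigr\|,
\]
and let $\Lo_{m,w}F$ be the value at $\tau=H$ of its least squares polynomial of degree less than $m$.

The design parameters are a small $b>0$ and a large $\Theta$. Let $\bar k$ be the largest power of two not exceeding $b^2/H$. Each \emph{level} $k=1,2,4,\dots,\bar k$ plays the role of a gain and has the order and window
\begin{equation}\label{eq:levels}
m_k=\begin{cases}\lceil k/\ell\rceil,&k\le\ell^2,\\ \lceil\ell/\log(\ee k/\ell^2)\rceil,&k>\ell^2,\end{cases}
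\qquad w_k=\frac{b\,m_k^2}{k}.
\end{equation}

\begin{algo}\label{alg}
Initialize $\gb_{co}(0)=\g_d$. At each update time $T$:
\begin{enumerate}[1.,nosep]
\item Set $\z=\gb_{wo}(T)$.
\item For each level $k$ with $w_k\le T$, in increasing order of $k$:
\begin{enumerate}[(a),nosep]
\item find a model trajectory $\phi^k=\phi_\psi(\cdot,\z')$ minimizing $|\bm Y-\phi^k|_{w_k}$ over $(\psi,\z')\in\Psi\times\X$;
\item form the corrected prediction $\x^k=\phi^k(H)+\Lo_{m_k,w_k}(\bm Y-\phi^k)$;
\item replace $\z$ by its projection onto the closed ball with center $\x^k$ and radius $\Theta\eps\sqrt k$.
\end{enumerate}
\item Let $\g^+$ be a point of $SE(3)$ nearest to $\z$. On $[T,T+H)$ apply $\hat{\bm u}_c=\hat{\bm u}_e=-H^{-1}\log(\gb_{wo}(T)^{-1}\g^+)$.
\end{enumerate}
\end{algo}

The logarithm has the least rotation angle, and all ties are broken measurably. By \eqref{eq:err}, $\g_{ce}\equiv\bm I_4$. Thus $\g_{wc}\g_d=\gb_{wo}$, and this pose reaches $\g^+$ at time $T+H$.

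\section{Stability Analysis}\label{sec:stab}
We first treat exact measurements. We then prove the main bound for noisy frames, and finally show that knowing the switching does not improve its order.

\subsection{Ultimate Boundedness for Exact Measurements}
Let $\lambda_K>0$ be the minimum over $\bm R_{ce}\in SO(3)$ of the smallest eigenvalue of $\bm N^\top\bm K\bm N$.

\begin{theorem}\label{thm:exact}
Suppose that Assumption~\ref{as:X} holds, and apply \eqref{eq:law} with exact measurements. For every switching signal and every $\bm K\succ0$, as long as $|\theta_{ce}|,|\theta_{ee}|<\pi/2$,
\begin{gather}
\dot S\le-\lambda_K\|\e\|^2+\Delta_{s(t)}(\x)\|\e_e\|+\eta\quad\text{almost everywhere},\label{eq:diss}\\
\|\e(t)\|^2\le2S(0)\ee^{-\lambda_Kt/2}+\int_0^t\ee^{-\lambda_K(t-u)/2}\Bigl(\frac{\Delta_{s(u)}(\x(u))^2}{\lambda_K}+2\eta(u)\Bigr)\mathrm du.\label{eq:iss}
\end{gather}
The angle condition holds for all time if $S(0)<1$ and $\bar\Delta^2/\lambda_K^2+2\eta(0)/\lambda_K<1$, where $\bar\Delta=\sup_t\Delta_{s(t)}(\x(t))$.
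\end{theorem}

\begin{proof}
The closed loop is measurable in $t$ and smooth in $(\g_{ce},\g_{ee})$, so it has a unique solution. The entropy of $\pi$ is at most $\log\bar M$, which gives
\[
\sum_\psi\pi_\psi v_\psi=\frac{\eta}{\log\bar M}\Bigl(\log\sum_\psi\bar M^{v_\psi/\eta}+\sum_\psi\pi_\psi\log\pi_\psi\Bigr)\ge v_{s(t)}-\eta .
\]
Inserting \eqref{eq:law} into \eqref{eq:S} yields $\dot S=-\bm\nu^\top\bm K\bm\nu+\e_e^\top\bm A_e\V_{s(t)}-\sum_\psi\pi_\psi v_\psi$, and \eqref{eq:diss} follows. By Young's inequality and \eqref{eq:equiv},
\[
\dot S\le-\tfrac12\lambda_KS+\Delta_{s(t)}(\x)^2/(2\lambda_K)+\eta,
\]
which integrates to \eqref{eq:iss}. Under the last two conditions it also gives $S\le\max\{S(0),\bar\Delta^2/\lambda_K^2+2\eta(0)/\lambda_K\}<1$. Since $S\ge1-\cos\theta_{je}$, neither angle can reach $\pi/2$.
\end{proof}

For equal values of the model error and $\eta(t)\to0$, the limiting set defined by \eqref{eq:diss} lies inside \eqref{eq:old}. In particular, under the conditions of the theorem, perfect models give $\e\to\bm0$ for every unknown switching signal.

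\subsection{Bound for Noisy Frames and Unknown Switching}
Assumptions~\ref{as:X} and~\ref{as:hol} are in force, and $r\in(0,r_0]$ is fixed. Constants may depend on $\X,\rho,B,r,\g_d$ and the means $\m_\psi$. The first lemma describes the polynomial predictor and its bias $\Bo F=\Lo_{m,w}F-F(H)$.

\begin{lemma}\label{lem:poly}
There is an absolute $c_0\in(0,1)$ such that, if $Hm^2\le c_0w$, then $\Lo_{m,w}F=\sum_i\alpha_iF(-ih)$ with
\begin{equation}\label{eq:weights}
\textstyle\sum_i\alpha_i^2\le2m^2h/w,\qquad\sum_i|\alpha_i|\le\sqrt2\,m .
\end{equation}
Hence $\|\Bo F\|\le3m\max_{[-w,H]}\|F\|$. If $F$ is holomorphic for $|\tau|\le qw$ with $q\ge2$, then
\begin{equation}\label{eq:bias}
\|\Bo F\|\le6m\,q^{-m}\|F\|_{qw}.
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be a real polynomial of degree less than $m$, with norms taken over $[-w,H]$. Expansion in Legendre polynomials gives $\|P\|_{L^\infty}^2\le m^2\|P\|_{L^2}^2/w$. The $L^2$ Markov inequality \citep{HST37} gives $\|P'\|_{L^2}\le Cm^2\|P\|_{L^2}/w$. The cells $[-(i+1)h,-ih]$ cover the interval except for a length of at most $2H$. Therefore
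\begin{align*}
\|P\|_{L^2}^2&\le h\sum_iP(-ih)^2+2h\|P\|_{L^2}\|P'\|_{L^2}+2H\|P\|_{L^\infty}^2\\
&\le h\sum_iP(-ih)^2+Cc_0\|P\|_{L^2}^2 .
\end{align*}
For $Cc_0\le\frac12$ the fit is thus unique, and $P(H)^2\le(2m^2h/w)\sum_iP(-ih)^2$. Least squares is an orthogonal projection, so the first bound in \eqref{eq:weights} follows. The second follows by Cauchy--Schwarz. Finally, $\Bo$ annihilates the Taylor polynomial of $F$ of degree less than $m$. By Cauchy's estimates the remainder is at most $2q^{-m}\|F\|_{qw}$ on $[-w,H]\subset[-w,w]$.
\end{proof}

The next lemma removes the need to identify the active profile. Two model trajectories that fit the same window are close on a larger complex disc, whichever models they come from.

\begin{lemma}\label{lem:doubling}
There are $c_1\in(0,1)$ and $C$ such that, for all $\psi,\psi'\in\Psi$, $\z,\z'\in\X$, $w\le c_1$ and $h\le c_1w$, the difference $G=\phi_\psi(\cdot,\z)-\phi_{\psi'}(\cdot,\z')$ satisfies $\|G\|_{\ee^3w}\le C|G|_w$.
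\end{lemma}

\begin{proof}
By compactness it suffices to fix $\psi,\psi'$ and prove the claim for $(\z,\z')$ near a given point of $\X\times\X$. Let $\Gamma_0(\z,\z')=\z-\z'$, and let $\Gamma_{j+1}$ be the derivative of $\Gamma_j$ along the product of the two model vector fields. Then $G^{(j)}(\tau)=\Gamma_j(\phi_\psi(\tau,\z),\phi_{\psi'}(\tau,\z'))$.

The ring of holomorphic germs at the given point is Noetherian. So for some $N\ge1$ the components of $\Gamma_N$ lie in the ideal generated by those of $\Gamma_0,\dots,\Gamma_{N-1}$. Hence $\|\Gamma_N\|\le C\sum_{j<N}\|\Gamma_j\|$ on a complex neighborhood of the point. Solutions starting in a smaller neighborhood remain in it for $|\tau|\le c$. For small $w$, the function $\tilde G(u)=G(wu)$ therefore satisfies
\[
\|\tilde G^{(N)}(u)\|\le Cw\sum_{j<N}\|\tilde G^{(j)}(u)\|,\qquad|u|\le\ee^3 .
\]
Put $\Xi=\sum_{j<N}\|\tilde G^{(j)}(0)\|$. Gr\"onwall's inequality along rays gives $\|\tilde G\|_{\ee^3}+\|\tilde G'\|_{\ee^3}\le C\Xi$ and $\|\tilde G^{(N)}\|_{\ee^3}\le Cw\Xi$. On $[-1,0]$, $\tilde G$ is thus within $Cw\Xi$ of its Taylor polynomial $P$ of degree less than $N$.

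The quantity $\max_{0\le u\le1}\|\int_{-u}^0P\|$ is a norm on the finite-dimensional space of such polynomials, so it is at least $c\Xi$. The sums defining $|G|_w$ are Riemann sums of $\int_{-u}^0\tilde G$ with mesh $h/w$. Consequently $|G|_w\ge(c-Cw-Ch/w)\Xi\ge c\Xi/2$ for small $c_1$.
\end{proof}

We also need to extend a small model error to complex times.

\begin{lemma}\label{lem:two}
Let $\eps\le1$, $\z\in\X$ and $E=\Phi_\psi(\cdot,\z)-\phi_\psi(\cdot,\z)$. Suppose that $\Delta_\psi(\Phi_\psi(\tau,\z))\le\Delta$ for $\tau\in[-r/2,r/2]$. Then $\|E(\tau)\|\le C\Delta|\tau|$ on this interval, and
\[
\|E(\tau)\|\le C(\Delta+\eps)|\tau|\,\ee^{4\ell|\tau|/r}\qquad\text{for complex }|\tau|\le r/2 .
\]
\end{lemma}

\begin{proof}
For real $\tau$ we have $\|E'\|\le C\Delta+C\|E\|$ and $E(0)=\bm0$. Gr\"onwall's inequality gives the first claim and $\|E'\|\le C\Delta$. On the whole disc, $\|E'\|\le C$. In either half disc, the harmonic function with boundary values $0$ on the diameter and $1$ on the arc is
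\[
\omega(\tau)=\frac2\pi\Bigl|\arg\frac{r+2\tau}{r-2\tau}\Bigr|\le\frac4\pi\arctan\frac{2|\tau|}{r}\le\frac{4|\tau|}r .
\]
Since $\log\|E'\|$ is subharmonic, the maximum principle gives $\|E'\|\le C(\Delta+\eps)^{1-\omega}\le C(\Delta+\eps)\ee^{\ell\omega}$. Integrate from $0$ to $\tau$.
\end{proof}

When $a(t)>0$, let $\psi$ be the profile active just before $t$, and define
\begin{equation}\label{eq:kappa}
\Delta(t)=\max_{-r\le\tau\le r}\Delta_\psi\bigl(\Phi_\psi(\tau,\x(t))\bigr),\qquad
\kappa(\Delta)=1+\ell\log\Bigl(1+\frac{(\Delta/\eps)^{2/3}}{\ell}\Bigr).
\end{equation}
Thus $\Delta(t)$ involves only the active model, on a short arc through the current pose. We can now state the main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:X} and~\ref{as:hol} hold, and fix $r\in(0,r_0]$. There are $b,\Theta,C,\eps_0>0$, depending only on $\X,\rho,B,r,\g_d$ and the means, with the following property. Apply Algorithm~\ref{alg} to the frames \eqref{eq:frames} with $\eps\le\eps_0$. For every switching signal, every initial camera pose and every $t\ge C\eps^{2/3}$, we have $\|\e(t)\|\le d(t)$ and, with probability at least $1-\delta$,
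\begin{enumerate}[(i)]
\item $d(t)\le C\eps^{2/3}$ and $\|\V_{wc}(t)\|\le C$;
\item $d(t)\le\dfrac{C\eps\ell}{\sqrt{a(t)}\,\log(\ee/a(t))}$ if $a(t)>0$;
\item $d(t)\le C\eps\sqrt{\kappa(\Delta(t))}$ if $a(t)\ge r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Set $b=\min\{c_0,c_1/4,r/400\}$. For small $\eps$ we have $\log(\ee\bar k/\ell^2)=(\frac23+o(1))\ell$. Hence $\bar k>\ell^2$, $m_{\bar k}=2$, $w_{\bar k}\le CH$, and $\eps\sqrt{\bar k}$ is of order $\eps^{2/3}$. From \eqref{eq:levels},
\begin{equation}\label{eq:wk}
\ell w_k\le2bm_k\quad(\ell<k\le\ell^2),\qquad
w_k\le\frac{4b}{y\log^2(\ee y)}\quad(y=k/\ell^2>1).
\end{equation}
Every level satisfies $w_k\le4b$ and $Hm_k^2/w_k\le b$, so Lemmas~\ref{lem:poly} and~\ref{lem:doubling} apply. We first study one update time $T$, writing $m,w,\Lo$ for the objects of level $k$.

\emph{Step 1: noise.} There is an event $\Omega_T$ of probability at least $1-\delta/2$, determined by the $\bm\xi_j$, on which every level in use satisfies
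\begin{equation}\label{eq:noise}
\|\Lo(\bm\xi+\bm\zeta)\|+|\bm\xi+\bm\zeta|_w\le C\eps\sqrt k .
\end{equation}
Indeed, by \eqref{eq:weights} and the sub-Gaussian martingale inequality, a coordinate of $\Lo\bm\xi$ exceeds $C\eps m/\sqrt w$ in modulus with probability at most $2\delta^3$. The maximal form of the inequality gives the same statement, with threshold $C\eps/\sqrt w$, for the sums defining $|\bm\xi|_w$, each of which is a difference of two forward partial sums. There are at most $C\log(1/h)\le C/\delta$ levels. The total failure probability is at most $C\delta^2\le\delta/2$, because $\delta\le3/(2\ell)$. The $\bm\zeta_j$ contribute at most $3m\eps$, and $m\le m/\sqrt w=\sqrt{k/b}$. We work on $\Omega_T$ from now on.

If $\tilde\x$ is any curve on $[-w,H]$ that equals $\x(T+\cdot)$ on the window, then
\begin{equation}\label{eq:split}
\x^k-\tilde\x(H)=\Lo(\bm\xi+\bm\zeta)+\Bo(\tilde\x-\phi^k).
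\end{equation}
The first term does not involve the fit $\phi^k$. We bound the second in three situations.

\emph{Step 2: the top level.} Take $k=\bar k$ and $\tilde\x=\x(T+\cdot)$. Under any switching, $\tilde\x-\phi^k$ is $C$-Lipschitz. Since $\Bo$ annihilates constants, the bias is at most $CH\le C\eps\sqrt{\bar k}$.

\emph{Step 3: high levels without a switch.} Suppose that $s=\psi$ on $(T-w,T)$, and take $\tilde\x=\Phi_\psi(\cdot,\x(T))$. Let $y=k/\ell^2>1$. Then $\|\tilde\x-\phi^k\|_r\le C$, and $r/w\ge\ee^2y$ by \eqref{eq:wk}. Since $m\log(\ee y)\ge\ell$, \eqref{eq:bias} bounds the bias by $Cm(\ee^2y)^{-m}\le Cm\ee^{-m}\eps\le C\eps$.

\emph{Step 4: low levels without a switch.} Keep $\tilde\x$ as in Step~3. Suppose that the hypothesis of Lemma~\ref{lem:two} holds at $\z=\x(T)$, and that $\kappa(\Delta)\le k\le\ell^2$. By \eqref{eq:kappa}, $(\Delta/\eps)^{2/3}\le\ell(\ee^{k/\ell}-1)\le k\ee^{m}$. Hence
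\begin{equation}\label{eq:Dw}
(\Delta+\eps)w\le2\eps\sqrt k\,m^2\ee^{3m/2}.
\end{equation}
Let $\phi^*=\phi_\psi(\cdot,\x(T))$, and write $\tilde\x-\phi^k=E+G$ with $E=\tilde\x-\phi^*$ and $G=\phi^*-\phi^k$. The minimality of $\phi^k$ gives $|G|_w\le2|\bm Y-\phi^*|_w$. Lemmas~\ref{lem:doubling} and~\ref{lem:two} and \eqref{eq:noise} then yield
\begin{equation}\label{eq:G}
\|G\|_{\ee^3w}\le C(\Delta w+\eps\sqrt k).
\end{equation}
If $k\le\ell$, then $m=1$. By \eqref{eq:Dw}, \eqref{eq:G} and the real bound in Lemma~\ref{lem:two}, $\|E+G\|\le C\eps\sqrt k$ on $[-w,H]$, so the bias is at most $C\eps\sqrt k$.

If $k>\ell$, then \eqref{eq:wk} gives $4\ell\ee^3w/r\le8\ee^3bm/r\le m/2$. Lemma~\ref{lem:two} thus gives $\|E\|_{\ee^3w}\le C(\Delta+\eps)w\,\ee^{m/2}$. With \eqref{eq:Dw}, \eqref{eq:G} and $q=\ee^3$ in \eqref{eq:bias}, the bias is at most
\[
Cm\ee^{-3m}\cdot\eps\sqrt k\,m^2\ee^{2m}\le C\eps\sqrt k .
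\]

\emph{Step 5: the projections.} No constant so far depends on $\Theta$. Choose $\Theta$ so that \eqref{eq:split} gives $\|\x^k-\tilde\x(H)\|\le\Theta\eps\sqrt k$ in Steps~2--4. Suppose that all levels $k\ge k_0$ are in use and satisfy this inequality for the same point $\tilde\x(H)\in SE(3)$. After level $k_0$, $\z$ is within $2\Theta\eps\sqrt{k_0}$ of that point. The later projections are onto convex sets containing it, so they do not increase the distance. Passing to $\g^+$ at most doubles it:
\begin{equation}\label{eq:oracle}
\|\gb_{wo}(T+H)-\tilde\x(H)\|\le4\Theta\eps\sqrt{k_0}.
\end{equation}

\emph{Step 6: conclusion.} Let $t\in[T',T'+H)$, with $T'$ an update time. Work on $\Omega_{T'-H}\cap\Omega_{T'}$ and use \eqref{eq:oracle} at $T=T'-H$ and $T=T'$.

For $t\ge C\eps^{2/3}$ the top level is in use at both updates. By Step~2, $\gb_{wo}(T')$ and $\gb_{wo}(T'+H)$ are within $CH$ of $\x(t)$. The applied velocity is therefore bounded, which proves (i). It also follows that $\gb_{wo}$ deviates from its chord on $[T',T'+H]$ by at most $CH^2\le C\eps$. So does $\Phi_\psi(\cdot-t,\x(t))$, the continuation of the current target arc, which equals $\x(t)$ at time $t$. Consequently $d(t)\le C\eps\sqrt{k_0}$ whenever Steps~3 and~4 cover all levels $k\ge k_0$ at both updates with this continuation.

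For (iii), $a(t)\ge r\ge4b+2H$ implies that all levels are in use and their windows lie after the last switch. Lemma~\ref{lem:two} applies with $\Delta=\Delta(t)\le2B$. Take for $k_0$ the least power of two with $k_0\ge\kappa(\Delta)$. Then $k_0\le2\kappa(\Delta)\le C\ell^2\le\bar k$, and (iii) follows.

For (ii), write $a=a(t)$. If $a\le4H$, then $\sqrt a\log(\ee/a)\le C\eps^{1/3}\ell$ and (i) implies (ii). Otherwise put $y_a=4/(a\log^2(\ee/a))$. Since $\sqrt a\log^2(\ee/a)<4$ on $(0,1]$, we have $y_a>a^{-1/2}\ge1$ and $\log(\ee y_a)\ge\frac12\log(\ee/a)$. By \eqref{eq:wk}, every level $k\ge\ell^2y_a$ has $w_k\le4ba\le a/2$. It is therefore in use and covered by Step~3. Take for $k_0$ the least power of two with $k_0\ge\ell^2y_a$. If $k_0\le\bar k$, this proves (ii). If $k_0>\bar k$, then (i) implies (ii).
\end{proof}

\begin{remark}
A fixed gain $k$ trades model error against noise. The scalar loop $\mathrm dz=(-kz+\Delta)\,\mathrm dt+k\eps\,\mathrm dW$ has stationary mean $\Delta/k$ and standard deviation $\eps\sqrt{k/2}$. Its best error is thus of order $(\eps^2\Delta)^{1/3}$. In comparison, (iii) implies
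\[
d(t)\le C\min\bigl\{\eps+(\eps^2\Delta(t))^{1/3},\ \eps\log(1/\eps)\bigr\}.
\]
For a fixed imperfect model, the order improves from $\eps^{2/3}$ to $\eps\log(1/\eps)$. For $\sigma=0$, (i) gives $d(t)\le Ch$ under every switching signal.
\end{remark}

The theorem also applies directly to noisy images, provided the initial error is small.

\begin{corollary}\label{cor:pixel}
Let $\bm v\mapsto\bm f(\g_d\exp\hat{\bm v})$ be smooth near $\bm0$, with Jacobian $\bm J$ of rank six at $\bm0$. Let $\bm f_e$ be measured at the times $jh$ with independent $\mathcal N(\bm0,\sigma_p^2\bm I)$ noise. Run Algorithm~\ref{alg} with $\bm Y_j=\gb_{wo}(\bm I_4+(\bm J^\dagger\bm f_e)^\wedge)$ and $\sigma=\sqrt2\|\bm J^\dagger\|\sigma_p$. Suppose that Assumptions~\ref{as:X} and~\ref{as:hol} hold, $d(0)\le\eps^{2/3}$, and $\eps$ is small enough, now also in terms of $\bm f$. Then (i)--(iii) hold simultaneously for all $t\in[C\eps^{2/3},t_f]$ with probability at least $1-\delta(1+t_f/H)$.
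\end{corollary}

\begin{proof}
We have $\gb_{co}\equiv\g_d$. Taylor expansion gives \eqref{eq:frames}, where $\bm\xi_j$ is a linear image of the pixel noise with coefficients determined by the past, and $\|\bm\zeta_j\|\le Cd(jh)^2$ for small $d(jh)$. Work on the intersection of the $\Omega_T$, $T\le t_f$. The camera rests until the shortest window $w_{\bar k}\le CH$ is in use, and $d\le C\eps^{2/3}$ up to then. If $d\le C'\eps^{2/3}$ on $[0,T]$, then $\|\bm\zeta_j\|\le\eps$ for these frames when $\eps$ is small. Steps~2 and~5 give $d(T+H)\le C\eps^{2/3}$ with $C$ independent of $C'$. The bounds at $T$ and $T+H$ give $d\le C'\eps^{2/3}$ in between for a fixed large $C'$. By induction $\|\bm\zeta_j\|\le\eps$ throughout, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Lower Bound for Known Switching}
A \emph{controller} is now any rule, possibly randomized, that makes $\g_{wc}(t)$ a function of the frames up to time $t$. It may be designed for the given models and for the two candidate targets below. Both candidates share the same models, and the controller has no further training data.

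\begin{theorem}\label{thm:lower}
Let the means satisfy Assumption~\ref{as:hol} with bound $B/2$, and let some model $\m_\psi$ have a nonconstant trajectory segment in $\X$. Let $\bm\zeta_j=\bm0$, and let the $\bm\xi_j$ be independent $\mathcal N(\bm0,\sigma^2\bm I_{12})$ with $\sigma^2\log(1/\delta)\ge h^2$. For every sufficiently small $r$ there are $c,\eps_0>0$ such that the following hold for $\eps\le\eps_0$.
\begin{enumerate}[(i)]
\item For each $\Delta\in[\eps,1]$ there are a time $t$ and two targets with the same initial pose, the same switching signal, $a(t)\ge r$ and $\Delta(t)\le\Delta$, such that every controller has
\[
\mathsf{Pr}\bigl\{d(t)\ge c\,\eps\sqrt{\kappa(\Delta)}\bigr\}>\delta
\]
for one of them. If one model is identically zero, $t$ can be any sufficiently large time.
\item Let one model be identically zero. For $0<a\le r$ and $t\ge2$ there are two targets with perfect models and $a(t)\ge a$, such that every controller not told the switching has $\mathsf{Pr}\{d(t)\ge c\min(\eps^{2/3},\eps/\sqrt a)\}>\delta$ for one of them.
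\end{enumerate}
All these targets satisfy Assumption~\ref{as:hol}, and Assumption~\ref{as:X} on $[0,t+r]$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction.} Suppose that two trajectories satisfy
\begin{equation}\label{eq:close}
h\sum_{jh\le t}\|\x_1(jh)-\x_0(jh)\|^2\le\eps^2=\sigma^2h\log(1/\delta).
\end{equation}
The laws of their frames then have Kullback--Leibler divergence $D\le\frac12\log(1/\delta)$. The larger error probability of any test between them is at least $\frac14\ee^{-D}$ \citep[Theorem~2.2]{T09}, which exceeds $\delta$ for small $\eps$. So for one of the two targets, $d(t)\ge\frac12\|\x_1(t)-\x_0(t)\|$ with probability greater than $\delta$.

\emph{Step 2: a polynomial.} Let $n\ge1$ be an integer, $0<k\le n^2$, and let $\mathsf T_j$ be the Chebyshev polynomials. The Fej\'er polynomial
\[
F(u)=\frac{1-\mathsf T_n(u)}{n^2(1-u)}=\frac1n+\frac2n\sum_{j=1}^{n-1}\Bigl(1-\frac jn\Bigr)\mathsf T_j(u)
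\]
is a convex combination of $\mathsf T_0,\dots,\mathsf T_{n-1}$. Define
\[
U(y)=1+\tfrac13y(k/n^2-y),\qquad\varphi(y)=(1+y)F(U(y)).
\]
Then $\deg\varphi<2n$, $\varphi(-1)=0$ and $\varphi(0)=1$. On $[-1,0]$ we have $k|y|/(3n^2)\le1-U\le\frac23$. Together with Markov's inequality this gives
\begin{equation}\label{eq:past}
0\le\varphi(y)\le\min\{1,6/(k|y|)\},\qquad|\varphi'(y)|\le8n^2\qquad(-1\le y\le0).
\end{equation}
On $[-2,2]$ we have $-1\le U\le1+k^2/(12n^4)\le\cosh(k/n^2)$, so $|\varphi|\le3\ee^{k/n}$ there. Bernstein's inequality gives
\begin{equation}\label{eq:future}
|\varphi(y)|+|\varphi'(y)|\le7n\,\ee^{k/n}\qquad(|y|\le1).
\end{equation}
Since $|\varphi|\le1$ on $[-1,0]$, its coefficients are at most $C^n$ in modulus. These three classical facts can be found in \citet{BE95}.

\emph{Step 3: parameters.} Put $X=(\Delta/\eps)^{2/3}\ge1$. For a cap $1\le\bar n\le\ell$, choose
\[
n=\lfloor\min(X,\bar n)\rfloor,\qquad k=\min\{n^2,\ n\log(1+X/n)\}.
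\]
Then $n\log2\le k\le X$ and $n\ee^{k/n}\le n+X\le2X$. We obtain
\begin{equation}\label{eq:par}
\eps\sqrt k\,n\,\ee^{k/n}\le2\Delta,\qquad k\ge c\,(\bar n/\ell)^2\kappa(\Delta).
\end{equation}
For $X\le\bar n$, the second inequality follows from $\kappa\le2X\le4n$. For $X>\bar n$, it follows from $\kappa\le C\ell^2$, $n\log(1+X/n)\ge(n/\ell)(\kappa-1)$ and $\kappa-1\ge\log2$.

\emph{Step 4: two targets.} Choose a short trajectory $\gamma:[0,\tau_2]\to\X$ of $\m_\psi$ and a real affine function $y$ on $\mathbb R^{12}$ such that $y\circ\gamma$ has positive derivative and maps $0,\tau_1,\tau_2$ to $-1,0,1$. Then $\gamma$ is bi-Lipschitz. Require $r\le\frac13\min(\tau_1,\tau_2-\tau_1)$. Let $\dot y(\x)$ be the derivative of $y$ along the model vector field. With $\bar n=c_2\ell$ and $A=c_3\eps\sqrt k$, define
\[
Q(\tau)=A\varphi(y(\gamma(\tau))),\qquad P(\x)=A\varphi'(y(\x))\,\dot y(\x),\qquad\text{so that }P\circ\gamma=Q'.
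\]
Both targets start at $\gamma(0)$ and have $s\equiv\psi$. Target $0$ has $\V_\psi=\m_\psi$, and target $1$ has $\V_\psi=(1+P)\m_\psi$. All other profiles equal their models.

On $\X_\rho$ we have $|P|\le AC^n\le1$ for small $c_2$ and $\eps$, so Assumption~\ref{as:hol} holds. By \eqref{eq:future} and \eqref{eq:par}, $|Q'|\le Cc_3\Delta$ on $[0,\tau_2]$. For small $c_3$, the model error on $\gamma$ is thus at most $\Delta$, and $|Q'|\le\frac12$.

The trajectories are $\x_0=\gamma$ and $\x_1=\gamma\circ\vartheta$, where $\vartheta(0)=0$ and $\dot\vartheta=1+Q'(\vartheta)\in[\frac12,\frac32]$. Define $t$ by $\vartheta(t)=\tau_1$. By \eqref{eq:past}, $|Q'|\le CAn^2\le C\eps\ell^3$ on $[0,\tau_1]$. Since $Q(0)=0$, for $u\le t$,
\begin{equation}\label{eq:shift}
\vartheta(u)-u=\int_0^{\vartheta(u)}\frac{Q'}{1+Q'}=Q(\vartheta(u))+O(\eps^2\ell^6).
\end{equation}
In particular $t=\tau_1+o(1)$. Both targets therefore stay on $\gamma$ during $[0,t+r]$ and have $a(t)\ge r$ and $\Delta(t)\le\Delta$.

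At $u=t$, \eqref{eq:shift} gives $\|\x_1(t)-\x_0(t)\|\ge cA$. For $u\le t$ we have $|y(\x_1(u))|\ge c(t-u)$, so \eqref{eq:past} and \eqref{eq:shift} give
\[
\|\x_1(u)-\x_0(u)\|\le CA\min\Bigl\{1,\frac1{k(t-u)}\Bigr\}+C\eps^2\ell^6 .
\]
The left side of \eqref{eq:close} is thus at most $CA^2(1/k+h)+o(\eps^2)$. As $kh\le\ell^2\eps^{2/3}\le1$, \eqref{eq:close} holds for small $c_3$. Step~1 and \eqref{eq:par} prove (i). These estimates do not depend on the phase of the frames. If a zero model is present, both targets may therefore first rest at $\gamma(0)$ for any length of time.

\emph{Step 5: proof of (ii).} Let both targets rest at $\gamma(0)$ and then follow $\gamma$, one from time $t-a$ and the other from time $t-a-\tau$, where $\tau=c_4\min(\eps^{2/3},\eps/\sqrt a)$. Their distance at time $t$ is at least $c\tau$. The left side of \eqref{eq:close} is at most $C\tau^2(a+\tau+h)\le\eps^2$ for small $c_4$, and Step~1 applies.
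\end{proof}

Under the hypotheses of Theorem~\ref{thm:lower}, the bound in Theorem~\ref{thm:main}(iii) is thus optimal up to a constant for $\eps\le\Delta\le1$, whether or not the switching is known. If a zero model is present, Theorem~\ref{thm:lower}(ii) gives three further conclusions for unknown switching. Bound (iii) is also optimal for $\Delta<\eps$, and bound (i) is optimal. The minimum of bounds (i) and (ii) is optimal up to a factor $\ell$, and up to a constant when $a(t)$ is at most a fixed positive power of $\eps$.

\section{Example}\label{sec:ex}
Theorem~\ref{thm:lower} uses analytic profiles, which need not lie in the RKHS of the SE kernel. We now show that restricting them to this space changes little. Let $\mathsf k(\x,\x')=\exp(-\frac12\|\x-\x'\|^2)$, and consider a target that either hovers or flies forward:
\begin{equation}\label{eq:bank}
\m_1=\bm0,\qquad\m_2(\x)=\mathsf k(\x,\bm I_4)\,(1,0,0,0,0,0)^\top .
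\end{equation}
Each is a GP mean for a single data point. Let $\X$ contain the poses with $\bm R=\bm I_3$ and $\bm p=(y,0,0)$, $|y|\le1$.

\begin{corollary}\label{cor:se}
For the models \eqref{eq:bank} and the noise of Theorem~\ref{thm:lower}, part (i) of that theorem holds with profiles whose components have RKHS norm at most $2$, and with the lower bound $c\,\eps\sqrt{\kappa(\Delta)}/\log\ell$. The factor $\log\ell$ can be omitted if $\Delta\le\eps(\ell/\log\ell)^{3/2}$.
\end{corollary}

\begin{proof}
Let $y$ be the first position coordinate and $\gamma$ the trajectory of $\m_2$ along the segment, on which $\dot y=\ee^{-y^2/2}$. In Step~4 take $\bar n=c_2\ell/\log\ell$ and
\[
Q=A\ee^{y^2/2}\varphi(y)\ \text{ along }\gamma,\qquad P=A\bigl(\varphi'(y)+y\varphi(y)\bigr).
\]
Again $P\circ\gamma=Q'$, and the estimates on $Q$ and $Q'$ change only by constant factors. The functions $y^j\mathsf k(\cdot,\bm I_4)/\sqrt{j!}$ are orthonormal in the RKHS \citep{SHS06}. The polynomial $P$ has degree at most $2n$ and coefficients at most $AC^n$. Hence $\|P\,\mathsf k(\cdot,\bm I_4)\|_{\mathsf k}\le A(Cn)^n\le1$ for small $c_2$ and $\eps$. This gives the norm bound and, by Remark~\ref{rem:se}, Assumption~\ref{as:hol} with $B=2\ee^{\rho^2}$. The rest of Step~4 is unchanged, and \eqref{eq:par} gives $k\ge c\kappa(\Delta)/\log^2\ell$. If $X\le\ell/\log\ell$, then $k\ge n\log2\ge cX\ge c\kappa(\Delta)$.
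\end{proof}

For these models and $\Delta=1$, the best worst-case error at times with $a(t)\ge r$ lies between $c\,\eps\ell/\log\ell$ and $C\eps\ell$. For $\Delta=\eps$ it is of order $\eps$. Reducing the model error from $1$ to the noise level therefore gains only a logarithmic factor when the frames are used optimally.

\section{Conclusion}\label{sec:concl}
We have shown that a visual pursuit bound in terms of the active GP model does not require knowledge of the switching. For analytic profiles and small noise, the error after a fixed settling time is at most of order $\eps\sqrt{\kappa(\Delta)}$. For Gaussian noise, fast sampling and $\eps\le\Delta\le1$, this order cannot be improved even with known switching. Three limitations remain. The design constants come from the compactness argument in Lemma~\ref{lem:doubling} and are not explicit. Algorithm~\ref{alg} requires a global minimization over poses and has not been tested numerically. For profiles in the RKHS of the SE kernel, a factor $\log\log(1/\eps)$ separates our upper and lower bounds.

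\begin{thebibliography}{99}\small
\bibitem[Abbasi-Yadkori(2012)]{A12} Y. Abbasi-Yadkori. \emph{Online Learning for Linearly Parametrized Control Problems}. PhD thesis, University of Alberta, 2012.
\bibitem[Borwein and Erd\'elyi(1995)]{BE95} P. Borwein and T. Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem[Demanet and Townsend(2019)]{DT19} L. Demanet and A. Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.}, 19:297--331, 2019.
\bibitem[Glad(1998)]{G98} I. K. Glad. Parametrically guided non-parametric regression. \emph{Scand. J. Statist.}, 25:649--668, 1998.
\bibitem[Goldenshluger and Nemirovski(1997)]{GN97} A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. \emph{Math. Methods Statist.}, 6:135--170, 1997.
\bibitem[Hatanaka et~al.(2015)]{H15} T. Hatanaka, N. Chopra, M. Fujita and M. W. Spong. \emph{Passivity-Based Control and Estimation in Networked Robotics}. Springer, 2015.
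\bibitem[Hille et~al.(1937)]{HST37} E. Hille, G. Szeg\H{o} and J. D. Tamarkin. On some generalizations of a theorem of A. Markoff. \emph{Duke Math. J.}, 3:729--739, 1937.
\bibitem[Lepski(1990)]{L90} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466, 1990.
\bibitem[Lepski and Levit(1998)]{LL98} O. V. Lepski and B. Y. Levit. Adaptive minimax estimation of infinitely differentiable functions. \emph{Math. Methods Statist.}, 7:123--156, 1998.
\bibitem[Navsalkar et~al.(2026)]{N26} A. Navsalkar, H. Zhou and V. Tzoumas. Self-adaptive learning and model predictive control for tracking unknown dynamics with no regret. arXiv:2607.26370, 2026.
\bibitem[Omainska et~al.(2021)]{O21} M. Omainska, J. Yamauchi, T. Beckers, T. Hatanaka, S. Hirche and M. Fujita. Gaussian process-based visual pursuit control with unknown target motion learning in three dimensions. \emph{SICE J. Control Meas. Syst. Integr.}, 14(1):116--127, 2021.
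\bibitem[Omainska et~al.(2022)]{O22} M. Omainska, J. Yamauchi and M. Fujita. Visual pursuit control based on Gaussian processes with switched motion trajectories. arXiv:2208.08645, 2022.
\bibitem[Omainska et~al.(2023a)]{O23a} M. Omainska, J. Yamauchi, A. Lederer, S. Hirche and M. Fujita. Rigid motion Gaussian processes with SE(3) kernel and application to visual pursuit control. \emph{IEEE Control Syst. Lett.}, 7, 2023.
\bibitem[Omainska et~al.(2023b)]{O23b} M. Omainska, J. Yamauchi, T. Fujinami and M. Fujita. Visual pursuit with switched motion estimation and rigid body Gaussian processes. \emph{Trans. Inst. Syst. Control Inf. Eng.}, 36(9):327--335, 2023.
\bibitem[Pettersson and Lennartson(2001)]{PL01} S. Pettersson and B. Lennartson. Stabilization of hybrid systems using a min-projection strategy. In \emph{Proc. American Control Conference}, 2001.
\bibitem[Rasmussen and Williams(2006)]{RW06} C. E. Rasmussen and C. K. I. Williams. \emph{Gaussian Processes for Machine Learning}. MIT Press, 2006.
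\bibitem[Roytwarf and Yomdin(1997)]{RY97} N. Roytwarf and Y. Yomdin. Bernstein classes. \emph{Ann. Inst. Fourier}, 47:825--858, 1997.
\bibitem[Saito et~al.(2022)]{S22} M. Saito, J. Yamauchi, T. Fujinami, M. Omainska and M. Fujita. Distributed Gaussian process based cooperative visual pursuit control for drone networks. arXiv:2205.13714, 2022.
\bibitem[Steinwart et~al.(2006)]{SHS06} I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory}, 52:4635--4643, 2006.
\bibitem[Tsybakov(2009)]{T09} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\end{thebibliography}
\end{document}
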